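# Shape-Constrained Quantile Regression: Limit Theory without an Upper Bound on the Sieve Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Kono (2025) estimates quantile regression coefficients under non-crossing and other shape restrictions by solving a linear program over polynomials. The estimator is consistent, but its limit distribution is known only when the true coefficient is a polynomial, the degree is fixed, and no restriction binds.

We derive its rate and limit distribution without a polynomial specification. We assume bounded regressors, a regular conditional density, and quantile slopes bounded away from zero. The main theorem covers the local restrictions in Kono's examples, provided each is uniformly slack or is a pointwise restriction that binds at every quantile level. If the coefficient has $s$ square-integrable derivatives, the $\sqrt n$-scaled error converges, uniformly on compact subsets of $(0,1)$, to a cone projection of the Koenker–Bassett Gaussian process. This holds simultaneously for all degrees $J\ge n^{1/(2s-1)}$, so a large degree has no first-order cost.

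We also obtain a weighted mean-square rate for arbitrary convex conic restrictions, and prove Kono's consistency theorem with five of its ten assumptions removed.

## 1 Introduction

Estimated conditional quantiles should not cross, and economic models often demand more: output should increase with inputs, and bids should increase with valuations. Kono (2025) proposes an estimator that enforces such restrictions at every quantile level. It represents the coefficient function $\beta(\cdot)$ with $J$ polynomial terms and solves a semi-infinite linear program (LP).

Kono's Theorem 4.1 shows that this estimator is locally uniformly consistent whenever $J\to\infty$, but gives no rate. Kono's Theorem 4.2 gives a Gaussian limit when $J$ is fixed, $\beta$ is exactly a polynomial, and every restriction is slack. That paper leaves the nonparametric distribution theory open. It also suggests that an excessive degree may slow convergence, and conjectures an optimal degree that balances this effect against bias.

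Our main result, Theorem 4.2 below, addresses both questions. Under a regularity condition on the density and a structural condition on the restrictions (Assumptions RD and LR), we show

$$\sup_{J\ge n^{1/(2s-1)}}\ \sup_{u\in\mathcal U}\Big|\sqrt n\big(\hat\beta_{n,J}(u)-\beta(u)\big)-\pi_u\mathbb G_n(u)\Big|=o_p(1).$$

Here $\mathcal U\subset(0,1)$ is compact, $s$ is the Sobolev smoothness of $\beta$, $\mathbb G_n$ is the linear term of the Koenker and Bassett (1978) (KB) estimator, and $\pi_u$ projects onto the cone of directions allowed by the binding restrictions. The degree may be chosen from the data and may exceed $n$. In this setting, the conjectured tradeoff for $\beta$ is absent at first order.

The difficulty is that polynomials cannot be modified locally, so a restriction that binds in the sample at one quantile level affects the fit everywhere. A mean-square comparison yields the uniform rate. It does not exclude spikes of height $n^{-1/2}$ and width $1/J$, which would destroy the limit theorem. We rule them out by perturbing the estimator with a localized second difference whose step is the period of the highest frequency in the sieve. This choice of step makes the perturbation nearly preserve both the degree and the restrictions.

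Two further results accompany the main theorem. Theorem 4.1 proves consistency under a subset of Kono's assumptions. Theorem 4.3 drops Assumption LR and works in a weighted $L^2$ norm. Its limit theorem allows pointwise restrictions to bind on arbitrary sets of quantile levels.

We close with related work. The LP originates in Carlier et al. (2016, 2017), and its polynomial approximation in Spady and Stouli (2018). Frumento and Bottai (2016) minimize an integrated check loss over a fixed basis. First-order equivalence with KB is known for non-crossing estimation on a grid (Bondell et al. (2010)) and for rearrangement (Chernozhukov et al. (2010)). Parker (2019) derives process limits for the estimator of Koenker and Ng (2005), which is constrained separately at each level and may cross. The closest growing-sieve result we know is Ando et al. (2026), which builds on Ando and Li (2025). For a monotone spline estimator in a time series model, they prove a parametric $L^2$ rate and asymptotic normality. They require the sieve dimension to be $o(\sqrt n)$ and the approximating coefficients to lie away from the boundary.

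Several of our tools are classical. Projection limits go back to Chernoff (1954) and Geyer (1994). Comparison with a smoothed estimate that obeys the restriction is in the spirit of Kiefer and Wolfowitz (1976). We also use Le Cam's discretization device (van der Vaart (1998), Section 5.7) and adapt the difference-quotient method of Nirenberg (1955).

### 1.1 Motivating Example

Let $Y=e^U$ and $X=(1,Z)'$, where $U\sim U[0,1]$ and $Z\sim U[-1,1]$ are independent. Suppose we impose non-crossing and require the conditional quantiles to be non-decreasing in $z$. The coefficient $\beta(u)=(e^u,0)'$ is not a polynomial and the second restriction binds, so Kono's normality theorem does not apply.

By Theorem 4.2, for any $\varepsilon>0$ and any choice of $J\ge n^\varepsilon$,

$$\sqrt n\big(\hat\beta_{n,J}(u)-\beta(u)\big)\Rightarrow e^u\big(B_1(u),\ \sqrt3\max\{B_2(u),0\}\big)'$$

locally uniformly, where $B_1,B_2$ are independent Brownian bridges. The restriction halves the second moment of the limiting slope error.

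## 2 The Model

The observations $(Y_i,X_i)\in\mathbb R\times\mathbb R^p$ are i.i.d. with finite second moments. The first component of $X$ is one, and $\mathcal X$ is its support. Let $\rho_u(t)=t(u-\mathbf 1\{t<0\})$. As in Kono (2025), the linear model may be misspecified.

**Assumption QR.** For each $u\in(0,1)$, the map $z\mapsto\mathbb E\rho_u(Y-X'z)$ has a unique minimizer $\beta(u)$.

**Assumption QL.** $\beta$ is continuous, and $x'\beta(\cdot)$ is strictly increasing for each $x\in\mathcal X$.

The next condition is used for rates and limits, but not for consistency.

**Assumption RD.** $\mathcal X$ is bounded, $\beta$ is continuously differentiable on $[0,1]$, and $\inf_{u,x}x'D\beta(u)>0$. Given $X=x$, the outcome has a density $f(\cdot\mid x)$ supported on $[x'\beta(0),x'\beta(1)]$. On this interval the density is bounded and Lipschitz, uniformly in $x$. For every $u\in[0,1]$,
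$$H(u):=\mathbb E\big[f(X'\beta(u)\mid X)XX'\big]$$
is positive definite.

The density may jump at the ends of its support. The slope bound is condition (13) of Kono (2025). Define

$$\mathbb G_n(u):=H(u)^{-1}\frac1{\sqrt n}\sum_{i=1}^nX_i\big(u-\mathbf 1\{Y_i\le X_i'\beta(u)\}\big).$$

This process converges weakly in $\ell^\infty([0,1],\mathbb R^p)$ to a centered Gaussian process $\mathbb G$ with the same covariance and continuous paths (Lemma D.1). The process $\mathbb G$ is the KB limit described by Angrist et al. (2006).

## 3 Shape-Constrained Estimation

### 3.1 Class of Shape Restrictions

Let $\mathbb B^{(k)}=(C^k[0,1])^p$ with $k\ge1$. Given a continuous linear map $\mathcal A$ from $\mathbb B^{(k)}$ to a Banach space, an element $\delta$, and a closed convex cone $K$ in that space, put
$$\mathcal C:=\{b\in\mathbb B^{(k)}:\mathcal Ab+\delta\in K\}.$$
The following conditions are implied by QL and Kono's assumptions of the same names.

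**Assumption NC.** $x'b(\cdot)$ is non-decreasing for all $b\in\mathcal C$ and $x\in\mathcal X$.

**Assumption SR.** $\beta\in\mathcal C$.

**Assumption IF.** Some polynomial $b^\circ$, of degree less than $J_0$, satisfies $\mathcal Ab^\circ+\delta\in\operatorname{Int}K$.

Kono's examples are non-crossing, bounds on the outcome, monotonicity and convexity in covariates, and monotonicity of the bidding strategy in an auction with $I\ge2$ bidders. The last one reads

$$x'\big(I\,Db(u)+uD^2b(u)\big)\ge0\quad\text{for all }(u,x)\in[0,1]\times\mathcal X.\tag{1}$$

All of them are local in $u$. The main theorem uses this structure.

**Assumption LR.** Either $k=1$, or $k=2$ and every $b\in\mathcal C$ satisfies (1). Moreover, $\mathcal C$ consists of the functions $b\in\mathbb B^{(k)}$ that satisfy the following two conditions.

(i) $b(u)-\beta(0)\in T$ for all $u$. Here $T\subset\mathbb R^p$ is a closed convex cone such that $\beta(u)-\beta(0)\in T\cap(-T)$ for all $u$.

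(ii) For all $u\in[0,1]$ and all $\tau$ in a compact metric space,
$$\mathcal L_\tau b(u):=A(u,\tau)+\sum_{j=0}^kA_j(u,\tau)'D^jb(u)\ge0.$$
The coefficients are jointly continuous, and $\mathcal L_\tau\beta(u)>0$ for all $(u,\tau)$.

Part (ii) collects the slack restrictions, including non-crossing. Part (i) collects pointwise restrictions that bind at every level. Examples are monotonicity in an irrelevant covariate, and convexity when the truth is linear. If nothing binds, $T=\mathbb R^p$. The cone need not be polyhedral. By IF, it has nonempty interior.

### 3.2 The Estimator

Let $\mathcal P_J$ be the space of $\mathbb R^p$-valued polynomials of degree less than $J$, and let $\mathcal C_J=\mathcal C\cap\mathcal P_J$. Write $\sigma_b$ for the antiderivative of $b$ with integral zero. Kono's estimator $\hat\beta_{n,J}$ is the $b$-component of any solution to

$$\min_{\psi\in\mathbb R^n,\ b\in\mathcal C_J}\ \frac1n\sum_{i=1}^n\psi_i\quad\text{s.t.}\quad uY_i\le\psi_i+X_i'\sigma_b(u)\ \text{ for all }(u,i).\tag{2}$$

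**Lemma 3.1.** *Under Assumption NC, the $b$-components of the solutions to (2) are the minimizers over $\mathcal C_J$ of*
$$M_n(b):=\int_0^1\frac1n\sum_{i=1}^n\rho_u\big(Y_i-X_i'b(u)\big)\,du.$$

This elementary identity reflects the duality studied by Carlier et al. (2017). It identifies (2) as a constrained version of the criterion of Frumento and Bottai (2016). A solution exists if $J\ge J_0$ and the $X_i$ span $\mathbb R^p$, because $M_n$ is then coercive on $\mathcal P_J$. All results below hold for any selection of solutions.

## 4 Asymptotic Properties

Throughout, $\mathcal U\subset(0,1)$ is compact and $J_n\to\infty$ is a deterministic lower bound on the degree.

### 4.1 Uniform Consistency

**Theorem 4.1.** *Under Assumptions QR, QL, NC, SR, IF,*
$$\sup_{J\ge J_n}\sup_{u\in\mathcal U}|\hat\beta_{n,J}(u)-\beta(u)|\to0\quad\text{almost surely.}$$

This contains Kono's Theorem 4.1 and removes its Assumptions LS, FR, BS, CP and BB.

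### 4.2 Uniform Rate and Limit Distribution

Let $\pi_uz$ be the minimizer of $(a-z)'H(u)(a-z)$ over $a\in T$, and write $(\pi F)(u)=\pi_uF(u)$.

**Theorem 4.2.** *Suppose that Assumptions QR, QL, NC, SR, IF, RD, LR hold, and that $\beta$ belongs to the Sobolev space $W^{s,2}[0,1]$ for an integer $s\ge k$.*

*(i) For every $J_n\to\infty$,*
$$\sup_{J\ge J_n}\sup_{u\in\mathcal U}|\hat\beta_{n,J}(u)-\beta(u)|=O_p\big(n^{-1/2}+J_n^{1/2-s}\big).$$

*(ii) If $\liminf_nJ_nn^{-1/(2s-1)}>0$, or if $\beta$ is a polynomial, then*
$$\sup_{J\ge J_n}\sup_{u\in\mathcal U}\Big|\sqrt n\big(\hat\beta_{n,J}(u)-\beta(u)\big)-\pi_u\mathbb G_n(u)\Big|=o_p(1).$$
*Consequently, $\sqrt n(\hat\beta_{n,\hat J}-\beta)\Rightarrow\pi\mathbb G$ in $\ell^\infty(\mathcal U,\mathbb R^p)$ for every, possibly random, $\hat J\ge J_n$.*

When no restriction binds, the limit is $\mathbb G$, so critical values for uniform KB confidence bands apply unchanged. In general $(\pi_uz)'H(u)(\pi_uz)\le z'H(u)z$. Binding restrictions therefore cannot increase the limiting error in this norm.

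The exponent $1/(2s-1)$ cannot be lowered when $s\ge3$. To see this, take $p=1$, impose only non-crossing, and let $\beta(u)=u+c|u-1/2|^r$ with $c>0$ small and $s-1/2<r<s$. All assumptions hold. By Bernstein (1938), the error of best uniform approximation of $\beta$ from $\mathcal P_J$ on $[1/4,3/4]$ has exact order $J^{-r}$. If $J\asymp n^a$ with $a<1/(2s-1)$, choosing $r$ with $ar<1/2$ rules out the $\sqrt n$ rate.

### 4.3 General Restrictions

We now drop Assumption LR. Put $\bar u=\min(u,1-u)$,
$$\|h\|_w^2:=\int_0^1\bar u^3|h(u)|^2du,\qquad a_J:=\min_{b\in\mathcal C_J}\|b-\beta\|_2.$$
Let $\mathcal T$ be the $L^2$ closure of $\{t(b-\beta):t\ge0,\ b\in\mathcal C\}$. Let $\Pi$ be the projection onto $\mathcal T$ for the inner product $\int g'Hh$.

**Assumption TF.** In the cone $\mathcal T^*:=\{\lambda\in L^2:\int\lambda'h\ge0\text{ for all }h\in\mathcal T\}$, the elements that vanish near $0$ and $1$ are dense.

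This excludes restrictions, such as a binding bound on $\int_0^1b$, that can be met by distorting only the extreme quantiles.

**Theorem 4.3.** *Suppose that Assumptions QR, QL, NC, SR, IF, RD hold.*

*(i) With probability tending to one, $\|\hat\beta_{n,J}-\beta\|_w\le Ca_J+O_p(n^{-1/2})$ for all $J\ge J_0$. Neither $C$ nor the stochastic term depends on $J$.*

*(ii) If Assumption TF holds and $\sqrt n\,a_{J_n}\to0$, then*
$$\sup_{J\ge J_n}\big\|\sqrt n(\hat\beta_{n,J}-\beta)-\Pi\mathbb G_n\big\|_w=o_p(1).$$

*(iii) Suppose $\mathcal C=\{b:b(u)\in B\text{ for all }u\}\cap\mathcal C'$, where $B\subset\mathbb R^p$ is closed and convex and $\beta$ is interior to $\mathcal C'\subset\mathbb B^{(k)}$. Then Assumption TF holds, and $\mathcal T=\{h\in L^2:h(u)\in T(u)\text{ a.e.}\}$, where $T(u)$ is the tangent cone of $B$ at $\beta(u)$.*

## 5 Application to First-price Auctions

Suppose the $n$ bids come from $n/I$ i.i.d. auctions with $I$ bidders each. Given the auction covariate $X$, bids are independent with quantile function $X'\beta(u)$. The valuation quantile function is then $X'\beta^V(u)$, where $\beta^V=\beta+uD\beta/(I-1)$. Impose non-crossing and (1), and let $\hat\beta^V_{n,J}$ be the plug-in estimator.

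**Corollary 5.1.** *Suppose Assumption RD holds, $\beta\in\mathbb B^{(2)}\cap W^{s,2}$ for an integer $s\ge2$, and (1) is strict at $\beta$. Let $\hat J\ge n^{1/(2s-1)}$ and $\mathcal U=[u_0,u_1]\subset(0,1)$. Then $\sqrt n(\hat\beta_{n,\hat J}-\beta)\Rightarrow\mathbb G$ and*
$$\sqrt n\int_{u_0}^u\big(\hat\beta^V_{n,\hat J}-\beta^V\big)\Rightarrow\frac{I-2}{I-1}\int_{u_0}^u\mathbb G+\frac{u\mathbb G(u)-u_0\mathbb G(u_0)}{I-1}$$
*in $\ell^\infty(\mathcal U,\mathbb R^p)$.*

## 6 Concluding Remarks

Under the conditions of Theorem 4.2, the degree only needs to be large enough to remove the bias. Some questions remain open. Our uniform results exclude the endpoints $0$ and $1$. For restrictions that bind at only some levels, we obtain the limit only in mean square. A tradeoff in $J$ may also persist at second order, or for derivatives such as $\beta^V$ itself.

## A Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Positive constants $c,C$ may change between occurrences and never depend on $n$ or $J$. Probabilities are outer probabilities where necessary, and "w.h.p." means with probability tending to one.

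Let $\mathbb P_n$ be the empirical measure, $P$ the population law, and $\kappa_n=(\log n)/n$. For $z,d\in\mathbb R^p$, define

$$\ell_n(u,z)=\mathbb P_n\rho_u(Y-X'z),\qquad S_n(u,z)=\mathbb P_nX(\mathbf 1\{Y\le X'z\}-u),$$
$$\nu_n(z)=\sqrt n(\mathbb P_n-P)X\mathbf 1\{Y\le X'z\},\qquad\phi_u(d)=|d|\min(|d|,\bar u),$$
$$\xi_n(u)=|S_n(u,\beta(u))|+\kappa_n.$$

Let $\ell=\mathbb E\ell_n$ and $S=\mathbb ES_n$. The vector $S_n(u,z)$ is a subgradient of $\ell_n(u,\cdot)$, and $S(u,\beta(u))=0$ under RD. For $0<\eta\le m$, let

$$\omega_n(u)=\sup_{|z_0|\le m,\ |z-z_0|\le\eta}\big|\nu_n(\beta(u)+z/\sqrt n)-\nu_n(\beta(u)+z_0/\sqrt n)\big|.$$

We abbreviate $\hat\beta=\hat\beta_{n,J}$ and often omit the argument $u$.

The substitution $u=(1-\cos\theta)/2$ identifies $\mathcal P_J$ with the even trigonometric polynomials of degree less than $J$. A trigonometric polynomial $Q$ of degree $N\ge1$ satisfies Bernstein's inequality $\|D_\theta Q\|_\infty\le N\|Q\|_\infty$ and Nikolskii's inequality $\|Q\|_\infty^2\le CN\int|Q|^2d\theta$ (DeVore and Lorentz (1993), Chapter 4).

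## B Comparison Theory and Approximation Scheme

This appendix states the three lemmas behind Theorem 4.2. Assumptions QR, QL, NC, SR, IF, RD are maintained here and in Appendix D.

### B.1 Comparison with a Feasible Function

**Lemma B.1.** *There is $c_1\in(0,c_0]$, with $c_0$ as in Lemma D.1, for which the following hold. The function $\Xi_n:=\xi_n^2+\xi_n\mathbf 1\{\xi_n>c_1\bar u\}$ satisfies*
$$\mathbb E\int_{\bar u\le t}\Xi_n\le C(t^2/n+\kappa_n^2).\tag{3}$$
*Moreover, w.h.p. the next statement holds for all $J$ and all $\tilde b\in\mathcal C_J$ with $\|\tilde b-\beta\|_2\le a_{J_0}+1$. Put $d=\hat\beta-\tilde b$. If a measurable set $E$ and a function $v\in L^2$ satisfy*
$$|\tilde b-\beta|+\xi_n\le c_1\bar u\quad\text{and}\quad\min(|v|,|d|)\le c_1\bar u\tag{4}$$
*on $E^c$, then*
$$c\|d\|_w^2+M_n(\tilde b)-M_n(\hat\beta)\le-\int_{E^c}v'd+C\int_{E^c}|S_n(u,\tilde b)-v|^2+C\int_E\big(|\tilde b-\beta|^2+\Xi_n\big)+C\kappa_n^2.$$

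Note that $M_n(\tilde b)-M_n(\hat\beta)\ge0$ by optimality.

### B.2 A Nearly Optimal Feasible Function

Now assume the hypotheses of Theorem 4.2. Let $\beta_J$ be the approximation in Lemma D.3, and put $\hat g=\sqrt n(\hat\beta-\beta_J)$. By LR(i), $\hat g$ takes values in $T$.

**Lemma B.2.** *Fix $\Gamma\ge1$, $0<\eta\le m$, and $g_0\in\mathbb B^{(1)}$ with $g_0(0)=g_0(1)=0$ and $\|g_0\|_\infty\le m$. Let $L_n\to\infty$. There are random polynomials $\tilde g\in\mathcal P_L$ for which the following hold uniformly over integers $J,L$ with $L_n\le L\le\min(J,\Gamma n^{1/(2k)})$.*

*(i) $\|\tilde g-\pi\mathbb G_n\|_\infty=o_p(1)$. The function $\tilde b:=\beta_J+\tilde g/\sqrt n$ converges in probability to $\beta$ in $\mathbb B^{(k)}$, and lies in $\mathcal C_J$ w.h.p.*

*(ii) W.h.p., if $\|\tilde g-g_0\|_\infty\le\eta$, then*
$$\|\hat g-\tilde g\|_w^2+n\big[M_n(\tilde b)-M_n(\hat\beta)\big]\le\frac{\zeta_n}L+C\|\omega_n\|_2^2+Cn\|\beta_J-\beta\|_2^2+o_p(n^{-1/2}).\tag{5}$$
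*The constant $C$ does not depend on $g_0,m,\eta,\Gamma$. The variable $\zeta_n=O_p(1)$ depends only on the sample and $g_0$.*

### B.3 Absence of Spikes

The last lemma is deterministic.

**Lemma B.3.** *Consider a sequence of samples, degrees $J\to\infty$, and functions $\tilde b=\beta_J+\tilde g/\sqrt n\in\mathcal C_J$. Suppose that:*

*(a) $J^k=O(\sqrt n)$, $\sqrt n\|\beta_J-\beta\|_\infty\to0$, and $\tilde b\to\beta$ in $\mathbb B^{(k)}$;*

*(b) $\tilde g$ and $\mathbb G_n$ are uniformly bounded, and their maximal oscillations over intervals of length $J^{-1/2}$ tend to zero;*

*(c) $\|\hat g-\tilde g\|_w^2+n[M_n(\tilde b)-M_n(\hat\beta)]=O(1/J)$;*

*(d) $\sqrt nS_n(u,\beta(u)+z/\sqrt n)-H(u)(z-\mathbb G_n(u))$ is uniformly $O(1+|z|)$, and tends to zero uniformly on compact subsets of $(0,1)\times\mathbb R^p$.*

*Then $\sup_{\mathcal U}|\hat g-\tilde g|\to0$.*

## C Proofs

### C.1 Proof of Lemma 3.1

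We have $\sigma_b(0)=-\int_0^1(1-u)b(u)\,du$. Since $y-x'b(\cdot)$ is non-increasing,
$$\max_u\{uy-x'\sigma_b(u)\}=\int_0^1\big[(y-x'b)_++(1-u)x'b\big]du=\int_0^1\rho_u(y-x'b)\,du+\frac y2.$$
The last step uses $\rho_u(t)=t_+-(1-u)t$. For given $b$, the optimal $\psi_i$ is this maximum at $(X_i,Y_i)$. ∎

### C.2 Proof of Theorem 4.1

By IF, $(1-t)b+tb^\circ$ is interior to $\mathcal C$ for $b\in\mathcal C$ and $t\in(0,1]$. Hence $\bigcup_J\mathcal C_J$ is dense in $\mathcal C$. By QR, $\mathcal X$ spans $\mathbb R^p$.

The function $\ell_n$ is affine in $u$ and $\mathbb P_n|X|$-Lipschitz in $z$. By the strong law, almost surely $\mathbb P_n(|X|+|Y|)$ is bounded and $\ell_n\to\ell$ locally uniformly. Fix such a realization and any sequence $J\to\infty$.

Let $e_n(u,z)=\ell_n(u,z)-\inf\ell_n(u,\cdot)\ge0$. By convexity and QR, for each $u\in(0,1)$ the infimum converges to $\ell(u,\beta(u))$, and $e_n(u,z_n)\to0$ implies $z_n\to\beta(u)$. For a fixed polynomial $b\in\mathcal C$, Lemma 3.1 and dominated convergence give
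$$\limsup_n\int e_n(u,\hat\beta)\,du\le\int[\ell(u,b)-\ell(u,\beta)]\,du\le\mathbb E|X|\,\|b-\beta\|_\infty.$$
The right side can be made arbitrarily small. So every subsequence has a further subsequence along which $\hat\beta\to\beta$ almost everywhere.

Monotone functions that converge almost everywhere to a continuous function converge locally uniformly. Apply this to $x'\hat\beta$ for $p$ linearly independent $x\in\mathcal X$. ∎

### C.3 Proof of Theorem 4.2

Let $\alpha_J$ be as in Lemma D.3.

*Part (i).* Apply Lemma B.2 with $g_0=0$ and $L=\min(J,\lfloor n^{1/(2k)}\rfloor)$. Take $\eta=m$ large, so that $\|\tilde g\|_\infty\le m$ with probability close to one. Since $L\le\sqrt n$, (5) and Lemma D.1(iv) give
$$L\|\hat g-\tilde g\|_w^2\le O_p(1)+Cn\alpha_J^2.$$
Use Lemma D.2(i) if $L=J$, and Lemma D.2(ii) with $h=n^{-1/(2k)}$ otherwise. In both cases $\sup_{\mathcal U}|\hat g-\tilde g|\le O_p(1)+C\sqrt n\alpha_J$. This proves (i).

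*Part (ii), large degrees.* Now $\sup_{J\ge J_n}\sqrt n\alpha_J\to0$. Fix $\varepsilon\in(0,1)$ and make the following choices in order. Each probability bound is meant for large $n$.

1. Choose $m$ with $P(\|\pi\mathbb G\|_\infty\ge m-1)<\varepsilon$.
2. By Lemma D.1(iv), choose $\eta<1$ with $P(\sqrt n\|\omega_n\|_2^2>\varepsilon^3)<\varepsilon$.
3. The process $\pi\mathbb G$ is continuous and vanishes at $0$ and $1$. Choose finitely many functions $g_0$ as in Lemma B.2 such that, with probability at least $1-3\varepsilon$, $\pi\mathbb G_n$ is within $\eta/2$ of one of them.
4. Choose $\Gamma$ with $P(\max_{g_0}\zeta_n>\Gamma\varepsilon^3)<\varepsilon$.

For $J>\Gamma n^{1/(2k)}$, take $L=\lfloor\Gamma n^{1/(2k)}\rfloor$ and the $g_0$ closest to $\pi\mathbb G_n$. With probability at least $1-6\varepsilon$, (5) gives
$$n^{1/(2k)}\|\hat g-\tilde g\|_w^2\le C\varepsilon^3$$
for all such $J\ge J_n$. Lemma D.2(ii) with $h=\varepsilon n^{-1/(2k)}$ then yields $\sup_{\mathcal U}|\hat g-\tilde g|\le C\varepsilon$, where $C$ does not depend on $\varepsilon$.

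*Part (ii), remaining degrees.* For $J_n\le J\le\Gamma n^{1/(2k)}$, take $L=J$, $g_0=0$, and $\eta=m$ large. By Lemmas B.2 and D.1, conditions (a)–(d) of Lemma B.3 hold in probability, uniformly in $J$. Hence they hold with deterministic bounds on events of probability at least $1-\varepsilon$; for (d), use a diagonal argument over compact sets.

Lemma B.3 applies to every sequence of samples and degrees chosen from these events. Therefore $\sup_{\mathcal U}|\hat g-\tilde g|\to0$ uniformly on them.

In both ranges $\tilde g=\pi\mathbb G_n+o_p(1)$ and $\hat g=\sqrt n(\hat\beta-\beta)+o(1)$. Since $\varepsilon$ is arbitrary, the representation follows. The continuous mapping theorem gives weak convergence. ∎

### C.4 Proof of Theorem 4.3

*Part (i).* Apply Lemma B.1 with $E=[0,1]$ and a function $\tilde b$ attaining $a_J$, and use (3).

*Part (ii).* Fix $h=t(b-\beta)$ with $t\ge0$ and $b\in\mathcal C$ a polynomial. Fix $\lambda\in\mathcal T^*$ vanishing near the endpoints. Let $b_n$ attain $a_{J_n}$ and put
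$$\tilde b=(1-t/\sqrt n)b_n+(t/\sqrt n)b.$$
For large $n$, $\tilde b\in\mathcal C_J$ for all $J\ge J_n$. Also $\tilde h:=\sqrt n(\tilde b-\beta)\to h$ in $L^2$, and $\tilde b\to\beta$ locally uniformly by monotonicity.

Apply Lemma B.1 with $v=\lambda/\sqrt n$ and $E=\{\bar u<r\}$, where $r$ is so small that $\lambda=0$ on $E$. Condition (4) holds w.h.p. by Theorem 4.1. We bound the terms on the right in turn.

- Since $\hat h:=\sqrt n(\hat\beta-\beta)\in\mathcal T$, we have $-n\langle v,d\rangle\le\langle\lambda,\tilde h\rangle$.
- By Lemma D.1(i) and (iii), $\sqrt nS_n(u,\tilde b)=H(h-\mathbb G_n)+o_p(1)$ in $L^2(E^c)$.
- By (3), $n$ times the integral over $E$ has expectation at most $\int_E|h|^2+Cr^2+o(1)$.

Letting $r\downarrow0$ gives, uniformly in $J\ge J_n$,
$$\|\hat h-h\|_w^2\le C\langle\lambda,h\rangle+C\|H(h-\mathbb G_n)-\lambda\|_2^2+o_p(1).\tag{6}$$

The first two terms on the right vanish at the pair $\big(\Pi\mathbb G_n,\,H(\Pi\mathbb G_n-\mathbb G_n)\big)$. This pair lies in $\mathcal T\times\mathcal T^*$ and is tight in $L^2\times L^2$. By TF and the density statement in C.2, the pairs allowed in (6) are dense in $\mathcal T\times\mathcal T^*$. Finitely many of them therefore approximate the random pair to any accuracy, with probability close to one. Applying (6) to these pairs proves (ii).

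*Part (iii).* For $z\in B$ and smooth $\chi\ge0$, the function $\beta+t\chi(z-\beta)$ lies in $\mathcal C$ for small $t>0$. So every $\lambda\in\mathcal T^*$ satisfies $\lambda(u)'(z-\beta(u))\ge0$ almost everywhere. By separability, this holds for all $z\in B$ at once. Conversely, this property implies $\lambda\in\mathcal T^*$.

Thus $\mathcal T^*$ is stable under multiplication by indicators, which gives TF. Moreover, $\mathcal T=\mathcal T^{**}$ contains every $h\in L^2$ with $h(u)\in T(u)$ almost everywhere. The reverse inclusion is immediate. ∎

### C.5 Proof of Corollary 5.1

Assumptions QR, QL, NC and SR hold. Assumption IF holds with $b^\circ(u)=(u,0,\dots,0)'$, and LR holds with $k=2$ and $T=\mathbb R^p$.

The measure $\mathbb P_n$ is an average of $I$ empirical measures of i.i.d. samples. The proof of Theorem 4.2 uses independence only in the law of large numbers, Lemma D.1, the fourth moment of $\xi_n$, and the increment bound (10). Each of these bounds is preserved by such an average. Donsker's theorem applied to auctions gives $\mathbb G_n\Rightarrow\mathbb G$, because the scores of distinct bids are conditionally independent with conditional mean zero. This proves the first claim.

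The second follows from the continuous mapping theorem and the identity
$$\int_{u_0}^u\beta^V=\frac{I-2}{I-1}\int_{u_0}^u\beta+\frac{u\beta(u)-u_0\beta(u_0)}{I-1},$$
which also holds for the estimates. ∎

### C.6 Proof of Lemma B.1

The vector $S_n(u,\beta(u))$ averages bounded centered terms with variance at most $C\bar u$. Hence $\mathbb E\xi_n^4\le C(\bar u/n+\kappa_n^2)^2$. It follows that
$$\mathbb E\,\xi_n\mathbf 1\{\xi_n>c_1\bar u\}\le\begin{cases}C\kappa_n,&\bar u\le\kappa_n,\\ C\big(n^{-2}\bar u^{-1}+\kappa_n^4\bar u^{-3}\big),&\bar u>\kappa_n.\end{cases}$$
Integration gives (3).

Work on the event that Lemma D.1(ii) holds, $\int\Xi_n\le1$, and $\mathbb P_n|X'z|\ge c|z|$ for all $z$. This event has probability tending to one.

*A bound under (4).* By (14),
$$\ell_n(u,\tilde b+d)-\ell_n(u,\tilde b)\ge v'd+c\phi_u(d)-r|d|,\qquad r=|S_n(u,\tilde b)-v|+C\kappa_n.$$
If $|d|\le\bar u$, then $r|d|\le\frac c2\phi_u(d)+Cr^2$. Otherwise $|v|\le c_1\bar u$, so (4) and (13) give $r\le Cc_1\bar u$. Then $r|d|\le\frac c2\phi_u(d)$ if $c_1$ is small. In both cases,
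$$\ell_n(u,\tilde b+d)-\ell_n(u,\tilde b)\ge v'd+c\phi_u(d)-C|S_n(u,\tilde b)-v|^2-C\kappa_n^2.\tag{7}$$

*A bound at every level.* We claim that for all $z$,
$$\ell_n(u,z)-\ell_n(u,\beta)\ge c\phi_u(z-\beta)-C\Xi_n.$$
If $\xi_n\le c_1\bar u$, this is (7) with base point $\beta(u)$ and $v=0$. Otherwise, use
$$\ell_n(u,z)\ge\bar u\,\mathbb P_n|Y-X'z|\ge c\bar u|z-\beta|-C\bar u,\qquad\ell_n(u,\beta)\le C(\bar u+\xi_n).$$
The second bound holds because the residuals are bounded and the fraction of non-positive residuals is within $\xi_n$ of $u$. Since $\bar u<\xi_n/c_1$, the claim follows.

By convexity and (13), $\ell_n(u,\tilde b)-\ell_n(u,\beta)\le C(\xi_n^2+|\tilde b-\beta|^2)$. Also $\phi_u(d)\le4\phi_u(\hat\beta-\beta)+4|\tilde b-\beta|^2$. Therefore
$$\ell_n(u,\hat\beta)-\ell_n(u,\tilde b)\ge c\phi_u(d)-C|\tilde b-\beta|^2-C\Xi_n.\tag{8}$$

*Conclusion.* Integrating (7) over $E^c$ and (8) over $E$ proves the lemma with $\int\phi_u(d)$ in place of $\|d\|_w^2$. It remains to show that $\bar u^3|d|^2\le C\phi_u(d)$.

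Integrating (8) over $[0,1]$ gives $\int\phi_u(d)\le C$, so $\int\bar u(|\hat\beta|+|\tilde b|)\le C$. At the point $u$, a monotone function lies between its averages over $[u-\bar u/2,u]$ and $[u,u+\bar u/2]$. Apply this to $x'\hat\beta$ and $x'\tilde b$ for linearly independent $x\in\mathcal X$. We obtain $\bar u^2|d|\le C$, which implies the required inequality. ∎

### C.7 Proof of Lemma B.2

*Step 1: a recentered process.* Let $b_0=\beta+g_0/\sqrt n$ and
$$F(u)=H(u)^{-1}\sqrt n(\mathbb P_n-P)X\big(u-\mathbf 1\{Y\le X'b_0(u)\}\big).$$
By Lemma D.1(iii), $\|F-\mathbb G_n\|_\infty=o_p(1)$. Put $\gamma=\pi F$ and $\lambda=H(\gamma-F)$. These three functions vanish at $0$ and $1$, and we extend them by zero. Projection onto a cone gives
$$\lambda(u)'a\ge0\ \text{ for all }a\in T,\qquad\lambda(u)'\gamma(u)=0.\tag{9}$$
Adding the variational inequalities of two projections, and using that $H$ is Lipschitz, gives
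$$|\pi_uz-\pi_{\tilde u}\tilde z|\le C(|z-\tilde z|+|u-\tilde u||z|).$$

We next show that
$$\sup_{0<t\le1}\frac1t\int_{\mathbb R}|(HF)(u+t)-(HF)(u)|^2du=O_p(1).\tag{10}$$
For large $n$, $x'b_0(\cdot)$ increases from $x'\beta(0)$ to $x'\beta(1)$ with bounded slope. So $U_i=(X_i'b_0)^{-1}(Y_i)$ has a bounded density. The increment in (10) equals $n^{-1/2}\sum_ih_i(u)$, where the $h_i$ are i.i.d., centered, supported in $[-1,1]$, and bounded by $C(t+\mathbf 1\{|u-U_i|\le t\})$.

The diagonal terms contribute at most $Ct$ to the integral. The terms $\int h_i'h_j$ with $i<j$ are centered and uncorrelated. They are bounded by $C(t^2+t\mathbf 1\{|U_i-U_j|\le2t\})$. Hence the off-diagonal contribution, divided by $t$, has second moment at most $Ct$. Summing over $t=2^{-l}$ proves (10) for these $t$. Binary expansion and the triangle inequality extend it to all $t$.

By the Lipschitz bound on $\pi$, (10) also holds with $\gamma$ or $\lambda$ in place of $HF$.

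*Step 2: smoothing.* Let $l$ be the largest odd integer not exceeding $L/4$. Define the Jackson kernel
$$\mathcal K(t)\propto\Big(\frac{\sin(l\arcsin(t/2))}{t}\Big)^4,\qquad\int_{-1}^1\mathcal K=1.$$
It is a non-negative polynomial of degree less than $L$. On $[-1,1]$ it satisfies $|D^j\mathcal K(t)|\le CL^{j+1}(1+L|t|)^{-4}$ for $j\le2$. For $u\in[0,1]$, set
$$\tilde g(u)=\int_0^1\mathcal K(u-t)\gamma(t)\,dt=\int_{-1}^1\mathcal K(t)\gamma(u-t)\,dt.$$
This is a polynomial with values in $T$.

Asymptotic equicontinuity of $\gamma$ gives $\|\tilde g-\gamma\|_\infty=o_p(1)$. Since $\int_{-1}^1D^j\mathcal K=O(L^{j-4})$ for $j=1,2$, it also gives $\|D^j\tilde g\|_\infty=o_p(L^j)$. Thus $\tilde g/\sqrt n\to0$ in $\mathbb B^{(k)}$ in probability. The function $\tilde b$ satisfies LR(i), and it satisfies LR(ii) w.h.p. This proves (i).

By (9), $\lambda(u)'\gamma(\tilde u)\le-(\lambda(u)-\lambda(\tilde u))'(\gamma(u)-\gamma(\tilde u))$. Combining this with (10), Jensen's inequality, and $\int_{-1}^1|t|\mathcal K\le C/L$ yields
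$$\|\tilde g-\gamma\|_2^2+\langle\lambda,\tilde g\rangle\le O_p(1)/L.\tag{11}$$
The $O_p(1)$ factor depends only on the sample and $g_0$.

*Step 3: comparison.* The processes $\tilde g$, $\lambda$ and $\mathbb G_n$ are uniformly $O_p(1)$, and uniformly $o_p(1)$ on $\{\bar u\le n^{-1/4}\}$. So w.h.p.
$$n^{-1/2}(|\tilde g|+|\lambda|)+\xi_n\le c_1\bar u/2\quad\text{whenever }\bar u\ge n^{-1/2}.$$
We may therefore apply Lemma B.1 with
$$v=\lambda/\sqrt n,\qquad E=\{\bar u<n^{-1/2}\}\cup\{|\beta_J-\beta|>c_1\bar u/2\}.$$

Since $\hat g$ and $\tilde g$ take values in $T$, (9) gives $-n\int_{E^c}v'd\le\langle\lambda,\tilde g\rangle$.

The integral of $|\tilde g|^2+n\Xi_n$ over $\{\bar u<n^{-1/2}\}$ is $o_p(n^{-1/2})$, by (3). On the rest of $E$, this integrand is at most $Cn|\beta_J-\beta|^2$.

On $E^c$, we have the identity
$$\begin{aligned}\sqrt nS_n(u,\tilde b)-\lambda={}&H(\tilde g-\gamma)+\sqrt n\big[S_n(u,\tilde b)-S_n(u,\beta+\tilde g/\sqrt n)\big]\\&+\big[\sqrt nS(u,\beta+\tilde g/\sqrt n)-H\tilde g\big]+\big[\nu_n(\beta+\tilde g/\sqrt n)-\nu_n(b_0)\big].\end{aligned}$$
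By Lemma D.1, the first bracketed term is at most $C\sqrt n(|\beta_J-\beta|+\kappa_n)$ and the second is at most $C|\tilde g|^2/\sqrt n$. The third is at most $\omega_n$ when $\|\tilde g-g_0\|_\infty\le\eta$. Since $n\kappa_n^2=o(n^{-1/2})$, these bounds and (11) prove (5). ∎

### C.8 Proof of Lemma B.3

We regard all functions as even functions of $\theta$. Take any points $u_n\in\mathcal U$, with angles $\theta_n\in(0,\pi)$. It suffices to show that every subsequence has a further subsequence along which $(\hat g-\tilde g)(\theta_n)\to0$.

*Step 1: rescaling.* Let $Q=\hat g\sin^4\theta$. It takes values in $T$ and has degree at most $J+3$. By (b), (c) and Lemma D.2(i), $Q$ is uniformly bounded. Bernstein's inequality gives $D_\theta^jQ=O(J^j)$.

Along a subsequence, $\theta_n$, $\tilde g(\theta_n)$, $\mathbb G_n(\theta_n)$ and $H(\theta_n)$ converge to limits $\theta_*\in(0,\pi)$, $g_*$, $z_*$ and $H_*$. By the Arzelà–Ascoli theorem, we may also assume
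$$\hat g(\theta_n+y/J)\to g_*+\Psi(y)\quad\text{locally uniformly in }y\in\mathbb R.$$
The function $\Psi$ is bounded and continuous. By (b), (c) and Fatou's lemma, $\Psi\in L^2(\mathbb R)$. We must show that $\Psi=0$.

*Step 2: a perturbation within the sieve.* Fix a large $R$. Below, $C$ and the constants in $O(\cdot)$ do not depend on $R$, once $n$ is large enough. Let
$$\Delta Q(\theta)=Q(\theta+2\pi/J)+Q(\theta-2\pi/J)-2Q(\theta).$$
This operator multiplies the $j$th Fourier coefficient by $-4\sin^2(\pi j/J)$, which has a double zero at $j=\pm J$.

Let $\upsilon$ be smooth and even, equal to one on $[-2,2]$, and supported in $[-3,3]$. Obtain $V$ from $\Delta Q$ by multiplying its $j$th coefficient by $\sum_\pm\upsilon(R(j/J\pm1))$. For large $J$, the difference $\Delta Q-V$ is even and has degree at most $J(1-2/R)$.

The function $-4\sin^2(\pi t/R)\upsilon(t)$ has $C^2$ norm $O(R^{-2})$. It therefore equals $\int e^{ity}\mu(y)\,dy$ for some $\mu$ with $\int|\mu|\le CR^{-2}$. Comparing Fourier coefficients gives
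$$V(\theta)=\int2\cos(Ry)\,Q(\theta+Ry/J)\,\mu(y)\,dy,\qquad\text{so}\qquad\|V\|_\infty\le CR^{-2}.$$
Fix $t_0\in\operatorname{Int}T$. For a large constant $C_1$, the function $V_1:=C_1R^{-2}t_0-V$ takes values in $T$, and $D_\theta^jV_1=O(R^{-2}J^j)$.

Choose a Schwartz function $\chi$ with $0\le\chi\le1/4$, $\chi(0)>0$, and Fourier transform supported in $[-1,1]$. Define
$$\chi_n(\theta)=\sin^4\theta\sum_{l\in\mathbb Z}\sum_\pm\chi\big(J(\pm\theta-\theta_n+2\pi l)/R\big),\qquad\varphi=\chi_n\,(\Delta Q+V_1).$$
By Poisson summation, $\chi_n$ is an even trigonometric polynomial of degree at most $J/R+4$. For large $n$ we thus have $\varphi\in\mathcal P_J$ and $0\le\chi_n\le1/2$.

Let $\mathcal N_n=\{|\theta-\theta_n|\le J^{-1/2}\}$. On $[0,\pi]\setminus\mathcal N_n$, the function $\varphi/\sin^4\theta$ and its $\theta$-derivatives decay faster than any power of $J$. Since $D_u=(2/\sin\theta)D_\theta$ and $Q$ is bounded,
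$$(1+|\hat g|)|\varphi|+|D_u\varphi|+|D_u^2\varphi|=O(J^{-2})\quad\text{off }\mathcal N_n.\tag{12}$$

*Step 3: near feasibility.* Put $b^+=\hat\beta+\varphi/\sqrt n$. It satisfies LR(i), because
$$\hat g+\varphi=(1-2\chi_n\sin^4\theta)\hat g+\chi_n\big[Q(\cdot+2\pi/J)+Q(\cdot-2\pi/J)+V_1\big]\in T.$$

On $\mathcal N_n$ we have $D_\theta^j\chi_n=O((J/R)^j)$. Leibniz's rule gives $D_\theta^j\varphi=\chi_n\Delta D_\theta^jQ+O(J^j/R)$. Near $\theta_*$ the change of variables is smooth. Passing a fixed smooth factor through $D_\theta^j$ or $\Delta$ changes these expressions by $O(J^{j-1})$. Hence, for $j\le k$,
$$D_u^j\varphi=\chi_n\sin^4\theta\,\Delta(D_u^j\hat g)+O(J^j/R)\quad\text{on }\mathcal N_n.$$

By (a), $n^{-1/2}D_u^j\hat g=O(1)$ near $\theta_*$. The coefficients of $\mathcal L_\tau$ are uniformly continuous, and $\mathcal L_\tau\beta_J\to\mathcal L_\tau\beta$ uniformly. Therefore, uniformly in $\tau$ and on $\mathcal N_n$,
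$$\mathcal L_\tau b^+=\mathcal L_\tau\hat\beta+\chi_n\sin^4\theta\,\Delta(\mathcal L_\tau\hat\beta)+O(1/R)+o(1).$$
The first two terms form a convex combination of three values of $\mathcal L_\tau\hat\beta\ge0$. Together with (12), this gives $\mathcal L_\tau b^+\ge-C/R$ everywhere.

By (a), $\mathcal L_\tau\tilde b$ is bounded away from zero. So $(1-\epsilon)b^++\epsilon\tilde b\in\mathcal C_J$ for some $\epsilon=O(1/R)$. Optimality of $\hat\beta$, convexity of $M_n$, and (c) now give
$$nJ\big[M_n(b^+)-M_n(\hat\beta)\big]\ge-\frac\epsilon{1-\epsilon}\,nJ\big[M_n(\tilde b)-M_n(\hat\beta)\big]\ge-\frac CR.$$

*Step 4: passage to the limit.* The left side equals
$$J\int_0^1\!\!\int_0^1\sqrt n\,S_n(u,\hat\beta+t\varphi/\sqrt n)'\varphi\,dt\,du.$$
By (d) and (12), the part outside $\mathcal N_n$ tends to zero. On $\mathcal N_n$, substitute $\theta=\theta_n+y/J$.

Along a further subsequence, $V_1(\theta_n+y/J)$ converges locally uniformly. Then $\varphi(\theta_n+y/J)$ converges to
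$$\varphi_R(y)=\chi(y/R)\big[\sin^8\theta_*\,\Delta\Psi(y)+O(R^{-2})\big],$$
where $\Delta$ now has step $2\pi$. The rescaled integrand is bounded by $C\chi(y/R)$, up to a term smaller than any power of $J$. By (a), (b), (d) and dominated convergence,
$$\int_{\mathbb R}\big(g_*-z_*+\Psi+\tfrac12\varphi_R\big)'H_*\varphi_R\,dy\ge-C/R.$$

Now let $R\to\infty$. Moving $\Delta$ onto $\chi(\cdot/R)$ shows that $\int\varphi_R=O(1/R)$. Also $\varphi_R\to\varsigma\Delta\Psi$ in $L^2$, where $\varsigma=\chi(0)\sin^8\theta_*\in(0,1/4]$. Thus
$$\int_{\mathbb R}\big(\Psi+\tfrac\varsigma2\Delta\Psi\big)'H_*\Delta\Psi\,dy\ge0.$$
By Plancherel's theorem, the left side is a positive multiple of
$$-\int_{\mathbb R}\sin^2(\pi t)\big(1-2\varsigma\sin^2(\pi t)\big)\big|H_*^{1/2}\widehat\Psi(t)\big|^2dt.$$
The weight is positive almost everywhere, so $\Psi=0$. ∎

## D Useful Lemmas

**Lemma D.1.** *There is $c_0\in(0,1]$ for which the following hold.*

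*(i) $H$ is Lipschitz, and $|S(u,\beta(u)+d)-H(u)d|\le C|d|^2$ for $|d|\le c_0\bar u$.*

*(ii) W.h.p., for all $u,z,d$,*
$$|S_n(u,z+d)-S_n(u,z)|\le C(|d|+\kappa_n),\tag{13}$$
*and, if $|z-\beta(u)|\le c_0\bar u$,*
$$\ell_n(u,z+d)-\ell_n(u,z)\ge S_n(u,z)'d+c\phi_u(d)-C\kappa_n|d|.\tag{14}$$

*(iii) $\nu_n$ is asymptotically uniformly equicontinuous on $\mathbb R^p$. Moreover $\mathbb G_n\Rightarrow\mathbb G$, and $\mathbb G$ has continuous paths that vanish at $0$ and $1$.*

*(iv) $\mathbb E\|\omega_n\|_2^2\le C(m\eta/n)^{1/2}$ for $n\ge\eta^{-2}$.*

*Proof.* By RD, we can choose $c_0$ so that $|z-\beta(u)|\le2c_0\bar u$ has two consequences. First, $x'z\in[x'\beta(0),x'\beta(1)]$ for every $x\in\mathcal X$. Second, the smallest eigenvalue of $\mathbb E[f(X'z\mid X)XX']$ is at least $c$. Part (i) follows from the Lipschitz property of $f$.

For (ii), consider the sets
$$G(z,d,t)=\big\{(x,y):\mathbf 1\{y\le x'(z+d)\}\ne\mathbf 1\{y\le x'z\},\ |x'd|>t\big\}.$$
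They form a VC class. The relative deviation inequalities for VC classes (Boucheron et al. (2005), Theorem 5.1) imply that w.h.p., for all these sets,
$$\tfrac12PG-C\kappa_n\le\mathbb P_nG\le2PG+C\kappa_n.$$
The upper bound gives (13). For $|z-\beta(u)|\le c_0\bar u$ and $|d|\le c_0\bar u$, the lower bound gives
$$\big(S_n(u,z+d)-S_n(u,z)\big)'d=\int_0^{C|d|}\mathbb P_nG(z,d,t)\,dt\ge c|d|^2-C\kappa_n|d|.$$
Integrating along the segment from $z$ to $z+d$ proves (14) for such $d$. Convexity along rays extends it to all $d$.

Part (iii) holds because bounded VC-subgraph classes are Donsker and $PG(z,d,0)\le C|d|$.

For (iv), we use Theorem 2.14.1 of van der Vaart and Wellner (1996). For a VC-subgraph class with envelope $\bar F$, it bounds the $q$th moment of the supremum of the empirical process by $C\,\mathbb E(\mathbb P_n\bar F^2)^{q/2}$. Taking $\bar F=C\mathbf 1\{|y-x'z|\le Cr\}$ gives
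$$\mathbb E\sup_{|d|\le r}|\nu_n(z+d)-\nu_n(z)|^{4p}\le C(r+1/n)^{2p}.$$
Cover the ball of radius $m$ by at most $(3m/\eta)^p$ balls of radius $\eta$, and take $r=2\eta/\sqrt n$. Then $\mathbb E\,\omega_n(u)^{4p}\le C(m\eta/n)^p$. Jensen's inequality completes the proof. ∎

**Lemma D.2.** *(i) For $q\in\mathcal P_J$, $\|q\sin^4\theta\|_\infty\le C\sqrt J\|q\|_w$.*

*(ii) Under Assumption LR, let $b\in\mathcal C$ and $\|\tilde b-\beta\|_{\mathbb B^{(k)}}\le1$. For all $h>0$ below a constant that depends on $\mathcal U$,*
$$\sup_{\mathcal U}|b-\tilde b|\le C\big(h^{-1/2}\|b-\tilde b\|_w+h^k\big).$$

*Proof.* Part (i) is Nikolskii's inequality, since $\sin^2\theta\le4\bar u$ and $du=\frac12\sin\theta\,d\theta$.

For (ii), let $e=x'(b-\tilde b)$ with $x\in\mathcal X$. If $k=1$, monotonicity of $x'b$ gives
$$e(u-r)-Cr\le e(u)\le e(u+r)+Cr.$$
If $k=2$, restriction (1) says that $x'b$ is convex in the variable $t=-u^{1-I}$. In that variable, near $\mathcal U$,
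$$2e(t+r)-e(t+2r)-Cr^2\le e(t)\le\tfrac12[e(t-r)+e(t+r)]+Cr^2.$$
Average over $r\in[0,h]$ and apply the Cauchy–Schwarz inequality. Then use $p$ linearly independent $x$. ∎

**Lemma D.3.** *Under the hypotheses of Theorem 4.2, there are $\beta_J\in\mathcal P_J$ such that $\beta_J-\beta(0)$ takes values in $T\cap(-T)$, $\beta_J\to\beta$ in $\mathbb B^{(k)}$, and*
$$\alpha_J:=\|\beta_J-\beta\|_\infty+\sqrt J\|\beta_J-\beta\|_2=o(J^{1/2-s}).$$
*If $\beta$ is a polynomial, we may take $\beta_J=\beta$ for large $J$.*

*Proof.* By higher-order reflection and a cutoff, extend $\beta-\beta(0)$ to a function in $C^k\cap W^{s,2}$ supported in $(-1/2,3/2)$, with values in the subspace $T\cap(-T)$. Substitute $u=1/2-\cos\vartheta$. This is a diffeomorphism from $[\pi/3,2\pi/3]$ onto $[0,1]$.

Take the de la Vallée Poussin mean of degree less than $J$ that preserves frequencies up to $J/3$, and add back $\beta(0)$. These means converge in $C^k$. Parseval's identity bounds the $L^2$ error by $o(J^{-s})$. The Cauchy–Schwarz inequality applied to the Fourier tail bounds the uniform error by $o(J^{1/2-s})$. ∎
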